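# ON DEEP POINTS IN REGRESSION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

In linear regression with $p$ parameters, regression depth attains its maximum for every distribution of the data, and this maximum is at least $1/(p+1)$. This theorem of Mizera is given a one-page proof that uses only Brouwer's theorem, Carathéodory's theorem and elementary analysis. No smoothing, general position or compactification is needed. The same proof applies to tangent depth in multivariate linear regression, with $p$ the total number of coefficients, and removes Mizera's restriction on the covariates in that case.

**1. Introduction and outline.** Every probability on $\mathbb R^p$ has a centerpoint: a point such that each closed halfspace containing it has probability at least $1/(p+1)$ [Neumann (1945), Rado (1946)]. Rousseeuw and Hubert (1999a, b) conjectured the same bound for regression depth, proved it for simple regression, and showed that the constant cannot be raised. Amenta, Bern, Eppstein and Teng (2000) settled the conjecture for finite samples, using projective transformations, smoothing and Brouwer's theorem.

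For arbitrary distributions, the bound is the main result of Mizera (2002), Theorem 3.3; Theorem 3.5 of that paper adds that a deepest fit exists. The proof involves a compactified parameter space, atomic decompositions of measures and a homotopy argument for set-valued vector fields. For a multivariate response, Mizera obtained both conclusions under a condition on the covariates and left the general case open.

Other proofs have appeared since. The shortest we know is that of Karasev (2008). It seeks a point that is a centerpoint of its own projections onto the data hyperplanes. For finite data, it combines Helly's and Brouwer's theorems with a continuous selection of approximate centerpoints and with the theorem of Aharoni, Duchet and Wajnryb (1984) that some convex body is mapped into itself by all the projections. A separate argument treats absolutely continuous measures with compact support. Schnider and Soberón (2023) gave three proofs for finite arrangements, based on a Tverberg-type theorem, a topological Helly theorem and vector bundles. Lopez and Soberón (2026) reduce problems about hyperplanes to problems about points by an elementary lifting, which however raises the dimension to order $p^2$. To get from any of these results to an arbitrary distribution, and to the existence of a deepest fit, takes further work.

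The proof given here treats all distributions at once. Let each observation vote, between two fits, for the one with the smaller residual. A fit is then a centerpoint exactly when no rival wins more than $p/(p+1)$ of the votes against it. If fits and rivals are confined to a ball, one explicit map and Brouwer's theorem produce such a fit. As the ball grows, these fits may escape to infinity, which is the main obstacle in Mizera's proof. We observe that the escape does no harm: along a subsequence, every residual either tends to infinity in size or converges to the residual of one fixed, finite fit. No observation is worse off under that fit, so it is a centerpoint.

The ingredients have precedents. The voting description of depth goes back to Carrizosa (1996); for finite samples, it is also the equality of global and tangent depth in Mizera (2002), Theorem 2.3. The statement for a ball is the supermajority theorem of Greenberg (1979), with a probability in place of a finite electorate. We prove it by the partition-of-unity argument of Browder (1968); see also Fan (1961). The choice of the subsequence is a form of the sequential compactness of extended-valued linear functions; see Geyer (1990) and Dudík, Schapire and Telgarsky (2022). Our contribution is to combine these ideas, and in particular to replace a limit at infinity by a finite fit. None of these results is assumed below.

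Section 2 introduces the model and the voting description of depth. Section 3 states the theorem and the two propositions behind it, and compares the theorem with Mizera's statements. All proofs are in Section 4.

**2. Depth in linear models.**

2.1. *Preliminaries.* Throughout, $p$ and $m$ are positive integers, $\|\cdot\|$ is the Euclidean norm, and limits in $\nu$ are taken as $\nu\to\infty$. We use three classical results.

- *Brouwer's theorem.* A continuous map of a closed ball in $\mathbb R^p$ into itself has a fixed point.
- *Carathéodory's theorem.* A point in the convex hull of $S\subseteq\mathbb R^p$ lies in the convex hull of at most $p+1$ points of $S$.
- *Fatou's lemma.* If each point of an event $E$ belongs to all but finitely many of the events $E_\nu$, then $P(E)\le\liminf P(E_\nu)$.

2.2. *Tangent depth.* An observation is a pair $z=(A,y)$, where $A$ is an $m\times p$ matrix and $y\in\mathbb R^m$. The sample space $\mathsf Z$ is any set of such pairs, and $P$ is any Borel probability on $\mathsf Z$. The criterial function of $z$ and its gradient at a fit $\vartheta\in\mathbb R^p$ are

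$$
F_z(\vartheta)=\tfrac12\|y-A\vartheta\|^2,\qquad \Phi_\vartheta(z)=A^{\mathrm T}(A\vartheta-y).
$$

Each $F_z$ is continuous and convex. As in Mizera (2002), the tangent depth of $\vartheta$ is

$$
d_{\mathrm T}(\vartheta,P)=\inf_{u\ne0}P\{z: u^{\mathrm T}\Phi_\vartheta(z)\ge0\}.
$$

2.3. *Examples.* Allowing $A$ to be a matrix lets one proof cover three models.

EXAMPLE 1 (Linear regression). Take $m=1$ and $A=x^{\mathrm T}$, with $x$ in a set $\mathsf X\subseteq\mathbb R^p$. Then $\Phi_\vartheta(z)=-x(y-x^{\mathrm T}\vartheta)$, and $d_{\mathrm T}$ is regression depth. The model need not have an intercept, and $x=0$ is allowed.

EXAMPLE 2 (Multivariate linear regression). Let $x\in\mathbb R^k$, $y\in\mathbb R^m$ and $p=km$. Stack the columns of the $k\times m$ coefficient matrix $\Theta$ into a vector $\vartheta$, and define $A$ by $A\vartheta=\Theta^{\mathrm T}x$. Written as a matrix, $\Phi_\vartheta(z)$ is $xx^{\mathrm T}\Theta-xy^{\mathrm T}$, so $d_{\mathrm T}$ is Mizera's multivariate regression depth.

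EXAMPLE 3 (Location). If $m=p$ and $A$ is the identity, then $\Phi_\vartheta(z)=\vartheta-y$, and $d_{\mathrm T}$ is the halfspace depth of Tukey (1975).

2.4. *Depth and voting.* For $\eta,\vartheta\in\mathbb R^p$, let

$$
V(\eta,\vartheta)=P\{z:F_z(\eta)<F_z(\vartheta)\}.
$$

This is the proportion of observations that strictly prefer $\eta$ to $\vartheta$.

PROPOSITION 2.1. *For every $\vartheta\in\mathbb R^p$,*

$$
1-d_{\mathrm T}(\vartheta,P)=\sup_{\eta\in\mathbb R^p}V(\eta,\vartheta).
$$

**3. Existence of centerpoints.**

3.1. *The theorem.* We keep the setting of Section 2.2.

THEOREM 3.1. *For every Borel probability $P$ on $\mathsf Z$, there is $\dot\vartheta\in\mathbb R^p$ such that*

$$
d_{\mathrm T}(\dot\vartheta,P)=\sup_{\vartheta\in\mathbb R^p}d_{\mathrm T}(\vartheta,P)\ge\frac1{p+1}.
$$

In Example 1, this is Theorem 3.3 of Mizera (2002) together with Theorem 3.5 there. In Example 2, it is Mizera's Theorem 3.4 without its hypothesis

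$$
\sup_{v\ne0}P\{z:x^{\mathrm T}v=0\}<\frac1{p+1}.\tag{1}
$$

It therefore answers both questions about multivariate regression raised in Section 3.3 of that paper: a centerpoint and a deepest fit always exist. In Example 3, it is the classical centerpoint theorem.

3.2. *The two steps.* The first proposition solves the problem inside a ball. The second allows a passage to the limit along any sequence of fits, bounded or not.

PROPOSITION 3.2. *Every closed ball $B\subseteq\mathbb R^p$ contains a point $\vartheta$ such that $V(\eta,\vartheta)\le p/(p+1)$ for all $\eta\in B$.*

PROPOSITION 3.3. *For every sequence $\vartheta_\nu$ in $\mathbb R^p$, there is $\dot\vartheta\in\mathbb R^p$ such that*

$$
V(\eta,\dot\vartheta)\le\limsup V(\eta,\vartheta_\nu)\qquad\text{for all }\eta\in\mathbb R^p.
$$

EXAMPLE 1 (Escaping fits). In simple regression, with $x=(1,w)^{\mathrm T}$, consider the lines $y=1+\nu w$. Their limit in Mizera's compactification is the vertical line $w=0$. This limit forgets the intercept and is assigned depth $P\{w=0\}$; condition (1) serves to keep it from being a centerpoint. In Proposition 3.3 we may take instead the line $y=1$. It leaves the residuals at $w=0$ unchanged and replaces all the others, which diverge, by finite ones.

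**4. Mathematical details.**

4.1. *Voting.*

PROOF OF PROPOSITION 2.1. For $u\neq0$ and $t>0$,

$$
F_z(\vartheta+tu)-F_z(\vartheta)=t\bigl(u^{\mathrm T}\Phi_\vartheta(z)+\tfrac t2\|Au\|^2\bigr).
$$

As $t$ decreases to $0$, the events $\{z:F_z(\vartheta+tu)<F_z(\vartheta)\}$ therefore increase to $\{z:u^{\mathrm T}\Phi_\vartheta(z)<0\}$. Hence

$$
\sup_{t>0}V(\vartheta+tu,\vartheta)=1-P\{z:u^{\mathrm T}\Phi_\vartheta(z)\ge0\}.
$$

Take the supremum over $u\ne0$ and note that $V(\vartheta,\vartheta)=0$. $\square$

We use the following implication twice. For any $\eta$, $\vartheta$ and $\vartheta_\nu$ in $\mathbb R^p$,

$$
F_z(\vartheta)\le\liminf F_z(\vartheta_\nu)\ \text{ for all }z
\quad\Longrightarrow\quad
V(\eta,\vartheta)\le\liminf V(\eta,\vartheta_\nu).\tag{2}
$$

This is Fatou's lemma: under the hypothesis, $F_z(\eta)<F_z(\vartheta)$ implies $F_z(\eta)<F_z(\vartheta_\nu)$ for all large $\nu$.

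4.2. *Fits in a ball.*

PROOF OF PROPOSITION 3.2. Let $U_\eta=\{\vartheta\in\mathbb R^p:V(\eta,\vartheta)>p/(p+1)\}$. Applying (2) to convergent sequences shows that the complement of $U_\eta$ is closed. It is nonempty, as it contains $\eta$.

Suppose that the proposition fails. Then the open sets $U_\eta$, $\eta\in B$, cover $B$, and by compactness so do finitely many of them, $U_{\eta_1},\dots,U_{\eta_n}$. Let $\lambda_i(\vartheta)$ be the distance from $\vartheta$ to the complement of $U_{\eta_i}$. This function is continuous, and positive exactly on $U_{\eta_i}$. Thus

$$
f(\vartheta)=\frac{\sum_i\lambda_i(\vartheta)\,\eta_i}{\sum_i\lambda_i(\vartheta)}
$$

maps $B$ continuously into itself. By Brouwer's theorem it has a fixed point $\vartheta$.

This $\vartheta$ is a convex combination of those $\eta_i$ for which $\vartheta\in U_{\eta_i}$. By Carathéodory's theorem, at most $p+1$ of them suffice; let $I$ be the set of their indices. Convexity gives $F_z(\vartheta)\le\max_{i\in I}F_z(\eta_i)$ for every $z$, so the events

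$$
\{z:F_z(\eta_i)\ge F_z(\vartheta)\},\qquad i\in I,
$$

cover $\mathsf Z$. But there are at most $p+1$ of them, and each has probability $1-V(\eta_i,\vartheta)<1/(p+1)$. This is a contradiction. $\square$

4.3. *Passage to the limit.*

PROOF OF PROPOSITION 3.3. For any subsequence, the vectors $a\in\mathbb R^p$ for which $a^{\mathrm T}\vartheta_\nu$ has a finite limit along it form a linear subspace $L$. Pass to a subsequence for which $\dim L$ is largest; this can only decrease the upper limits in the statement. The map $a\mapsto\lim a^{\mathrm T}\vartheta_\nu$ is linear on $L$, so there is $\dot\vartheta\in\mathbb R^p$ with

$$
a^{\mathrm T}\vartheta_\nu\to a^{\mathrm T}\dot\vartheta\qquad\text{for all }a\in L.
$$

If $a\notin L$, then $|a^{\mathrm T}\vartheta_\nu|\to\infty$. Otherwise $a^{\mathrm T}\vartheta_\nu$ would have a finite limit along a further subsequence, whose subspace would contain both $L$ and $a$, contrary to maximality.

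Now take any $z=(A,y)$. If all rows of $A$ lie in $L$, then $F_z(\vartheta_\nu)\to F_z(\dot\vartheta)$. If some row does not, then $F_z(\vartheta_\nu)\to\infty$. In both cases $F_z(\dot\vartheta)\le\liminf F_z(\vartheta_\nu)$, and (2) gives the result. $\square$

PROOF OF THEOREM 3.1. Let $\vartheta_\nu$ be given by Proposition 3.2 for the ball with center $0$ and radius $\nu$. For each $\eta\in\mathbb R^p$, we have $V(\eta,\vartheta_\nu)\le p/(p+1)$ as soon as $\nu\ge\|\eta\|$. Proposition 3.3 then gives $\vartheta\in\mathbb R^p$ with $V(\eta,\vartheta)\le p/(p+1)$ for all $\eta$. By Proposition 2.1, $d_{\mathrm T}(\vartheta,P)\ge1/(p+1)$. This proves the bound.

To see that the supremum $s$ of the depth is attained, choose instead a sequence with $d_{\mathrm T}(\vartheta_\nu,P)\to s$. By Proposition 2.1, $\limsup V(\eta,\vartheta_\nu)\le1-s$ for all $\eta$. Proposition 3.3 gives $\dot\vartheta$ with $V(\eta,\dot\vartheta)\le1-s$ for all $\eta$, that is, $d_{\mathrm T}(\dot\vartheta,P)\ge s$. $\square$
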